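# The Computational Limits of Exploration via Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverability makes exploration statistically tractable, and recent algorithms exploit it efficiently when given a policy optimization oracle. We determine what it provides without that oracle. For known MDPs whose transitions can be sampled and evaluated by small circuits, we prove three results.

1. *Coverability gives no computational advantage.* Efficient exploration under coverability is possible if and only if $\mathsf{PSPACE}=\mathsf{BPP}$. Polynomial-size policy covers exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. The hardness holds with two actions and constant coverability, and it is tight: the worst-case guarantee of uniformly random actions cannot be improved.
2. *A policy cover does not rescue planning.* Finding a $1/2$-optimal policy is equally hard when the uniform policy already has constant $L_1$-Coverage.
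3. *Pushforward coverability is tractable.* Under this condition, near-optimal policies and policy covers can be computed in polynomial time, with no optimization oracle and no function approximation.

## 1 Introduction

An MDP is *coverable* if one distribution dominates the occupancies of all policies up to a small factor (Xie et al., 2023). Amortila, Foster, and Krishnamurthy (2024), henceforth AFK, built an algorithmic theory on this condition. They asked for an exploration objective that reflects the intrinsic difficulty of the MDP and can be optimized efficiently, both when the MDP is known and when it is unknown.

Their objective, $L_1$-Coverage, comes with two relaxations. The first is controlled by coverability and needs a covering distribution. The second is controlled by the larger *pushforward* coverability parameter. Both reduce to reward-driven policy optimization, which is left as an oracle.

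One might hope that coverability makes this oracle easy to implement. The covering distribution is an ideal reset distribution, and a known model supplies unlimited data. If that hope fails, one might still hope for a better objective, or for a sufficiently large neural network. We rule out all three possibilities under standard complexity assumptions. For the pushforward relaxation, we remove the oracle altogether.

**Contributions.** Our main result is an explicit sequence of two-action MDPs with constant coverability and a closed-form covering distribution. In each one, some policy reaches a target state with probability one. Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, polynomial-size agents cannot guarantee probability $\exp(-H^{0.99})$, where $H$ is the horizon. Because the bound concerns the agent's size, it holds regardless of the training data, objective, or optimizer.

This bears on both open questions of AFK. They ask which representation conditions make coverability computationally useful. We show that complete knowledge of a simple model is insufficient. They also ask for more general objectives that remain efficiently optimizable. We show that no exploration objective has this property even on constant-coverability MDPs.

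We then give a polynomial-time planner under an average-case form of pushforward coverability. Consequently, under pushforward coverability, their online algorithm CODEX needs only a maximum likelihood oracle.

The closest earlier lower bound is by Allender et al. (2002), who used interactive proofs to show that factored MDPs can lack small near-optimal policies. Their result gives no bound on coverability. We show that this hardness survives the condition meant to make exploration easy, and we determine it sharply. Our planner builds on the random meshes of Rust (1997) and Broadie and Glasserman (2004).

**Paper organization.** Section 2 gives the setting, Section 3 the lower bounds, and Section 4 the algorithm. Further related work and all proofs are in the appendix.

## 2 Explicit MDPs and Exploration Objectives

An MDP $M$ has finite state and action spaces $\mathcal X,\mathcal A$, horizon $H$, initial distribution $P_0$, and transitions $P_h(\cdot\mid z)$ for $z=(x,a)$. We write $\pi$ for a randomized Markov policy, $d_h^\pi$ for its occupancy at layer $h$, and $\pi_{\rm unif}$ for the uniform policy.

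**Explicit MDPs.** We call $M$ *explicit* if its states are bit strings and it is given by two circuits. One samples from $P_h(\cdot\mid z)$ using random bits. The other returns $P_h(x'\mid z)$ exactly. The size $|M|$ is the total circuit size plus $H+|\mathcal A|$.

**Agents.** An *agent* $p$ is any randomized procedure with memory that selects actions during an episode. Mixtures of Markov policies are a special case.

- The *size* of an agent is the total size of the circuits implementing it.
- A *polynomial-time agent* is a single randomized algorithm that receives $M$ and runs for $\mathrm{poly}(|M|)$ steps. This includes any training on the simulator before the episode.

**Coverage.** With $0/0=0$, the $L_1$-Coverage of $p$ is
$$
\Psi_{h,\varepsilon}(p)=\sup_\pi\sum_z\frac{d_h^\pi(z)^2}{d_h^p(z)+\varepsilon\, d_h^\pi(z)}.
$$
It never exceeds $1/\varepsilon$. We use the parameters
$$
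C_{\rm st}=\max_h\sum_x\max_\pi d_h^\pi(x),\qquad
C_{\rm push}=\max_h\sum_{x'}\max_zP_h(x'\mid z),
$$
$$
\overline C_{\rm push}=\max_h\min_{\mu\in\Delta(\mathcal X)}\max_z\sum_{x'}\frac{P_h(x'\mid z)^2}{\mu(x')}.
$$
The usual $L_\infty$-Coverability is $C_\infty=|\mathcal A|C_{\rm st}$, and $\inf_p\Psi_{h,\varepsilon}(p)\le C_\infty$ for every $\varepsilon>0$ (AFK, Proposition 3.2). Taking $\mu\propto\max_zP_h(\cdot\mid z)$ shows that $\overline C_{\rm push}\le C_{\rm push}$.

## 3 Hardness of Exploration under Coverability

We first record what coverability guarantees without any computation.

**Proposition 3.1 (Baseline).** *In every MDP and for every $\varepsilon>0$,*
$$
\Psi_{h,\varepsilon}(\pi_{\rm unif})\le|\mathcal A|+\frac{C_{\rm st}-1}{\varepsilon}.
$$
*Every agent is $(C_{\rm st}-1)$-optimal for every $[0,1]$-valued reward on the final state.*

These guarantees are vacuous once $C_{\rm st}\ge2$. Our main theorem shows that efficient computation cannot improve them.

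### 3.1 Main Result

**Theorem 3.1 (Main lower bound).** *Fix a dyadic rational $\gamma\in(0,1]$ and a rational $\eta\in(0,1/2]$. Let $\kappa=\kappa(n)$ be a positive integer that is polynomially bounded and computable in time $\mathrm{poly}(n)$.*

*There are explicit two-action MDPs $M_n$, constructible in time $\mathrm{poly}(n)$, with a distinguished state $\mathsf{live}$. Their horizon is $H\le\kappa\cdot\mathrm{poly}(n)$, where this polynomial does not depend on $\kappa$. With $\mathrm{win}(p)=d_H^p(\mathsf{live})$, the following hold.*

1. *$C_{\rm st}\le1+\gamma+\eta$, witnessed by a covering distribution in closed form.*
2. *$\max_\pi\mathrm{win}(\pi)=\gamma$, and every agent has $\mathrm{win}(p)\ge\gamma e^{-(1+\eta)\kappa}$.*
3. *If polynomial-size agents achieve $\mathrm{win}(p_n)\ge\gamma e^{-(1-\eta)\kappa}$ for all large $n$, then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*
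4. *If a polynomial-time agent achieves both that bound and $\mathrm{win}(p)\ge n^{-O(1)}$ for all large $n$, then $\mathsf{PSPACE}=\mathsf{BPP}$.*

*For agents with access to an oracle $O$, the conclusions become $\mathsf{PSPACE}\subseteq\mathsf P^O/\mathsf{poly}$ and $\mathsf{PSPACE}\subseteq\mathsf{BPP}^O$.*

By parts 2 and 3, the best efficient agent and the worst possible agent have almost the same exponent.

The oracle statement covers strong primitives. Exact risk minimization and min-max optimization over polynomial-size networks lie in the polynomial hierarchy. Exact occupancies of polynomial-size policies are computable with a $\#\mathsf P$ oracle. A polynomial-time agent cannot explore with these primitives unless they already decide all of $\mathsf{PSPACE}$.

**Overview of proof.** The agent is occasionally *audited*. In an audit, it must evaluate a $\mathsf{PSPACE}$-hard polynomial at a random point and prove its answer interactively. Failing an audit is fatal. Three observations give the theorem.

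- In Shen's (1992) protocol, the verifier can forget almost everything the prover says. Its state consists of many random bits and only $O(\log n)$ bits that the prover influences. One audit therefore has polynomial coverability.
- Coverability is measured one layer at a time, while the risk of failure accumulates across layers. Making audits rare and repeating them many times lowers coverability to a constant and preserves the hardness.
- An agent that beats the baseline exponent passes a constant fraction of audits. Its accepted answers are almost always correct, so interpolation along random curves recovers the polynomial everywhere.

### 3.2 Consequences

**Corollary 3.1 (The baseline is optimal).** *Suppose $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, and fix $\beta\in(0,1)$. For a suitable polynomial $\kappa$, the MDPs of Theorem 3.1 have $C_\infty\le5$, yet every sequence of polynomial-size agents satisfies, for infinitely many $n$,*
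$$
\mathrm{win}(p_n)\le\gamma e^{-H^{1-\beta}}
\quad\text{and}\quad
\Psi_{H,\varepsilon}(p_n)\ge\frac{\gamma}{\varepsilon+e^{-H^{1-\beta}}}\quad\text{for all }\varepsilon\ge0.
$$

On these MDPs the uniform policy has coverage at most $2+(\gamma+\eta)/\varepsilon$ and suboptimality at most $\gamma+\eta$. Since $\eta$ is arbitrary, the coefficient $C_{\rm st}-1$ in Proposition 3.1 is optimal throughout $1<C_{\rm st}\le2$.

The obstruction does not depend on the choice of objective. By definition, data from a good solution to an exploration objective must support downstream learning with polynomially many trajectories.

**Corollary 3.2 (No other objective helps).** *In the setting of Corollary 3.1, consider the two rewards $\mathbb I\{x_H=\mathsf{live},a_H=b\}$ for $b\in\{0,1\}$. Suppose a learner receives reward-labelled trajectories from $p_n$ and, under either reward, achieves suboptimality below $\gamma/2$ with probability at least $2/3$. Then it needs at least $\frac13e^{H^{1-\beta}}$ trajectories for infinitely many $n$.*

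Planning also remains hard when exploration is already solved.

**Corollary 3.3 (Hardness given a cover).** *For $\gamma=\kappa=1$ and $\eta=1/4$, we have $\Psi_{h,0}(\pi_{\rm unif})\le16$ at every layer and $\max_\pi\mathrm{win}(\pi)=1$. Achieving $\mathrm{win}\ge1/2$ implies $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ for polynomial-size agents, and $\mathsf{PSPACE}=\mathsf{BPP}$ for polynomial-time agents.*

Finally, these complexity assumptions are the weakest possible.

**Corollary 3.4 (Characterization).** *For integer $1/\varepsilon$, call an agent a* small cover *if it has size $\mathrm{poly}(|M|,1/\varepsilon)$ and satisfies $\Psi_{h,\varepsilon}\le6C_\infty\log(2/\varepsilon)$.*

1. *Small covers exist for all explicit MDPs if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*
2. *They can be found in randomized time $\mathrm{poly}(|M|,1/\varepsilon)$ if and only if $\mathsf{PSPACE}=\mathsf{BPP}$.*

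*Both equivalences persist if we restrict to $C_\infty\le5$ and relax the coverage bound to $\mathrm{poly}(|M|)\,\varepsilon^{-0.99}$.*

Optimal control of any explicit MDP is computable in polynomial space. An efficient exploration method for $C_\infty\le5$ would therefore give efficient optimal control of every explicit MDP, coverable or not.

## 4 Efficient Planning under Pushforward Coverability

Pushforward coverability behaves differently. In this section, rewards $r_h(z,x')\in[0,1]$, for $h<H$, are given by a circuit counted in $|M|$, and $J(\pi)$ is the expected total reward.

### 4.1 Algorithm

The algorithm first finds a few *anchor* pairs whose transitions nearly cover the next layer. It then runs importance-weighted dynamic programming on samples from those transitions.

For a list of anchors $Z_h$, let $m_h(x')=\max_{z\in Z_h}P_h(x'\mid z)$, with $m_h=0$ for an empty list. Call a transition $(z,x')$ *exceptional* if $P_h(x'\mid z)>2m_h(x')$. Let $u_h(z)$ be the probability of an exceptional transition from $z$. Let $\overline P_h$ be $P_h$ with its exceptional entries set to zero.

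> **Algorithm 1: Anchored mesh planning**
>
> **Input:** $B\ge\overline C_{\rm push}$ and $\varepsilon,\delta\in(0,1)$. Set
> $$\zeta=\frac{\varepsilon}{8H^2},\qquad k=\Big\lceil\frac{4B}{\zeta^2}\Big\rceil,\qquad L=2k,\qquad N=\Big\lceil\Big(\frac{8|\mathcal A|L^2H^2}{\varepsilon\delta}\Big)^2\Big\rceil.$$
>
> 1. Set $\nu_1=P_0$. For $h=1,\dots,H-1$, start with $Z_h$ empty and repeat:
>    - Draw $\lceil(|\mathcal A|L/\zeta)\log(4H(k+1)/\delta)\rceil$ fresh pairs from $\omega_h=\nu_h\times\mathrm{Unif}(\mathcal A)$.
>    - Estimate $u_h$ at each pair to accuracy $\zeta$ by sampling.
>    - If some estimate is at least $2\zeta$, add one such pair to $Z_h$, aborting if $|Z_h|>k$. Otherwise set $\nu_{h+1}=|Z_h|^{-1}\sum_{z\in Z_h}P_h(\cdot\mid z)$ and move to the next layer.
> 2. Set $\widehat V_H=0$. For $h=H-1,\dots,1$, draw fresh $x^1,\dots,x^N\sim\nu_{h+1}$ and define
> $$\widehat Q_h(z)=\min\Big\{H-h,\ \frac1N\sum_{j=1}^N\frac{\overline P_h(x^j\mid z)}{\nu_{h+1}(x^j)}\big(r_h(z,x^j)+\widehat V_{h+1}(x^j)\big)\Big\},$$
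> with $\widehat V_h(x)=\max_a\widehat Q_h(x,a)$.
> 3. Return the greedy policy $\widehat\pi$ for $\widehat Q$.

The algorithm stores the anchors, the sampled states, and their values. These suffice to evaluate $\widehat\pi$ at any state.

### 4.2 Main Result

**Theorem 4.1 (Planning).** *Algorithm 1 runs in time $\mathrm{poly}(|M|,B,1/\varepsilon,1/\delta)$. It returns a Markov policy of polynomial size that is $\varepsilon$-optimal with probability at least $1-\delta$.*

**Theorem 4.2 (Policy covers).** *Given $B\ge C_{\rm push}$, a layer $h$, and integer $1/\varepsilon$, one can compute in time $\mathrm{poly}(|M|,B,1/\varepsilon,1/\delta)$ a mixture $p$ of $1/\varepsilon$ Markov policies such that, with probability at least $1-\delta$,*
$$
\Psi_{h,\varepsilon}(p)\le5|\mathcal A|C_{\rm push}\log(2/\varepsilon).
$$

This is the guarantee that AFK obtain using a policy optimization oracle and exact occupancies. Theorem 4.2 needs neither.

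**Application to online exploration.** Suppose the true MDP lies in a finite class $\mathcal M$ of explicit models with $C_{\rm push}\le B$. Theorem 4.2 implements the planning step of CODEX with $C=5|\mathcal A|B\log(2/\varepsilon)$. By Theorem 5.1 of AFK and the discussion following it, $\widetilde O(H^8C^3\log(|\mathcal M|/\delta)/\varepsilon^4)$ episodes give coverage at most $12HC$. Maximum likelihood estimation is then the only oracle.

## 5 Discussion and Open Problems

The two relaxations of AFK have similar guarantees but very different computational complexity. One can be implemented in polynomial time, and the other is as hard as $\mathsf{PSPACE}$. Our lower bounds are conditional, worst-case statements. They leave the AFK reductions intact and show what implementing them requires. Two questions remain open.

- Our MDPs have constant coverability from the initial distribution, but only a polynomial bound from inside an audit. Is planning tractable when coverability is constant from every starting state?
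- Theorem 4.1 evaluates transition probabilities. What is the exact complexity of planning under pushforward coverability when only a sampling circuit is given?

## A Additional Related Work

**Complexity of planning.** The $\mathsf{PSPACE}$-hardness of succinct stochastic control goes back to Papadimitriou (1985), and hardness of approximation to Condon et al. (1997). We take from Allender et al. (2002) the idea that a good policy acts as a prover. The protocol is Shen's version of the work of Lund et al. (1992) and Shamir (1992). Decoding along curves follows Gemmell and Sudan (1992), and Trevisan and Vadhan (2007) develop related worst-case to average-case reductions for $\mathsf{PSPACE}$.

**Lower bounds under coverage.** Krishnamurthy et al. (2025) and Li (2026) prove statistical lower bounds for unknown MDPs. Golowich et al. (2024b) and Rohatgi and Foster (2025) give cryptographic separations from particular regression oracles. Our MDPs are fully known, and the obstruction is the size of a successful agent.

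**Planning algorithms.** Recent model-based methods reduce the number of planning calls but retain the oracle (Hu et al., 2026). Random-mesh methods assume a suitable sampling distribution. Algorithm 1 constructs one, using a truncation argument in the spirit of Mhammedi et al. (2023) and Golowich et al. (2024a).

## B Technical Tools

### B.1 Policy Cover Computation

**Lemma B.1 (AFK, Theorems 4.1 and 4.2).** *Let $1/\varepsilon$ be an integer. For policies $\pi^1,\dots,\pi^{1/\varepsilon}$, write $D_t=\sum_{i<t}d_h^{\pi^i}$.*

1. *Suppose $\mu\in\Delta(\mathcal X\times\mathcal A)$ has $C=\sup_{\pi,z}d_h^\pi(z)/\mu(z)$. If each $\pi^t$ maximizes*
$$\mathbb E^\pi\Big[\frac{\mu(z_h)}{D_t(z_h)+C\mu(z_h)}\Big]$$
*to within $\varepsilon/2$, their uniform mixture has $\Psi_{h,\varepsilon}\le6C\log(2/\varepsilon)$.*
2. *If each $\pi^t$ maximizes*
$$\mathbb E^\pi\Big[\frac{P_{h-1}(x_h\mid z_{h-1})}{D_t(x_h)+P_{h-1}(x_h\mid z_{h-1})}\Big]$$
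*to within $\varepsilon/2$, their uniform mixture, with a uniform action at layer $h$, has $\Psi_{h,\varepsilon}\le5|\mathcal A|C_{\rm push}\log(2/\varepsilon)$.*

### B.2 An Interactive Proof with Short Memory

Truth of quantified CNF formulas is $\mathsf{PSPACE}$-complete (Stockmeyer and Meyer, 1973). We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of $X$ by new innermost existential variables $X^{(1)},\dots,X^{(s)}$ and add the implications $X\to X^{(1)}\to\dots\to X^{(s)}\to X$.

Let $\psi=\mathsf Q_1X_1\cdots\mathsf Q_\ell X_\ell\,\phi$ be such a formula, and let $\mathbb F$ be a field of size $q$. Replace each negated literal by $1-X_i$ and each clause by $1-\prod(1-\text{literal})$. The product of these clause polynomials, $\widehat\phi$, has degree at most three in each variable.

Write $f|_b$ for the substitution $X_i=b$, and define
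$$
\forall_if=f|_0\,f|_1,\qquad
\exists_if=1-(1-f|_0)(1-f|_1),\qquad
\mathsf L_if=(1-X_i)f|_0+X_if|_1.
$$
Let $O_1,\dots,O_m$ be the sequence
$$
\mathsf Q_1,\mathsf L_1,\quad\mathsf Q_2,\mathsf L_1,\mathsf L_2,\quad\dots,\quad\mathsf Q_\ell,\mathsf L_1,\dots,\mathsf L_\ell,
$$
and let $i_j$ be the variable index of $O_j$. Both $m$ and these indices depend only on $\ell$. Set $f_m=\widehat\phi$ and $f_{j-1}=O_jf_j$.

Quantifiers are applied only to multilinear polynomials, so every $f_j$ has individual degrees at most three. Linearization preserves values on Boolean inputs, so $f_0$ is the constant truth value of $\psi$.

For $r\in\mathbb F^\ell$, let $g^\star$ be the univariate restriction of $f_j$ at $r$ in coordinate $i_j$. Then
$$
f_{j-1}(r)=\Gamma_j\big(r_{i_j},g^\star(0),g^\star(1)\big),\tag{1}
$$
where $\Gamma_j$ is the formula defining $O_j$.

**The protocol.** Start with $r=0$ and claim $c=1$. In round $j=1,\dots,m$:

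1. The prover writes a polynomial $g$ of degree at most three. It is *consistent* if $\Gamma_j(r_{i_j},g(0),g(1))=c$.
2. The verifier draws a uniform $\rho\in\mathbb F$. It sets $c=g(\rho)$ if $g$ is consistent, and otherwise draws a fresh uniform $c$.
3. The verifier sets $r_{i_j}=\rho$ and erases $g$.

The prover *passes* if $c=f_m(r)$ at the end. Shen's verifier rejects inconsistent messages immediately. Randomizing the claim instead is used in Corollary 3.3.

**Lemma B.2.** *Let $q\ge6$.*

1. *If $\psi$ is true, always writing $g^\star$ passes with probability one.*
2. *If $\psi$ is false, every prover passes with probability at most $3m/q$.*
3. *Suppose the messages are uniform. Conditional on the past and on all challenges, each new claim takes any given value with probability at least $1/(2q)$. The prover fails with probability at least $1/2$.*

**Proof.** For part 1, equation (1) preserves the invariant $c=f_j(r)$.

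For part 2, suppose $c\ne f_{j-1}(r)$. A consistent $g$ differs from $g^\star$ by (1), so they agree at no more than three challenges. An inconsistent message gives a correct new claim with probability $1/q$. Take a union bound over rounds.

For part 3, the pair $(g(0),g(1))$ is uniform on $\mathbb F^2$. The consistency equation is either a nontrivial linear equation or, after an affine change of variables, has the form $st=\text{const}$. It therefore has at most $2q$ solutions. So the claim is redrawn with probability at least $1-2/q\ge1/2$. Applying this to the last round gives failure probability at least $(1-2/q)(1-1/q)\ge1/2$. ∎

## C Proofs from Section 3

### C.1 Proof of Proposition 3.1

Markov policies maximize the probability of reaching any given state. Hence, for any policy $\pi$ and agent $p$,
$$
\sum_x\big(d_h^\pi(x)-d_h^p(x)\big)_+=\sum_x\max\{d_h^\pi(x),d_h^p(x)\}-1\le C_{\rm st}-1.\tag{2}
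$$
This proves the statement about rewards.

Now take $p=\pi_{\rm unif}$, fix $x$, and put $\varphi(t)=t^2/(d_h^p(x)/|\mathcal A|+\varepsilon t)$. Since $\varphi(t)/t$ is nondecreasing, $\sum_a\varphi(d_h^\pi(x,a))\le\varphi(d_h^\pi(x))$. Moreover, $\varphi'\le1/\varepsilon$, and $\varphi(t)\le|\mathcal A|t$ for $t\le d_h^p(x)$. Thus
$$
\varphi(d_h^\pi(x))\le|\mathcal A|d_h^p(x)+\varepsilon^{-1}\big(d_h^\pi(x)-d_h^p(x)\big)_+.
$$
Sum over $x$ and apply (2). ∎

### C.2 Proof of Theorem 3.1

**Parameters.** Fix a $\mathsf{PSPACE}$-complete language $\mathcal L$. Let $\mathbb K$ be the smallest field of characteristic two with
$$R:=|\mathbb K|-1\ge40n/\eta.$$
Let $F:\mathbb K^n\to\mathbb K$ be the multilinear extension of the indicator of $\mathcal L\cap\{0,1\}^n$. Summing its interpolation formula computes $F$ in polynomial space.

We can therefore map $(y,v)$ in polynomial time to a formula $\psi_{y,v}$, of the form in Section B.2, that is true exactly when $F(y)=v$. Pad all these formulas to the same number $\ell=\mathrm{poly}(n)$ of variables, and let $m$ be the resulting number of rounds.

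Let $\mathbb F$ be the smallest field of characteristic two with $q=|\mathbb F|\ge30mR$. Set $W=|\mathbb K|q^5$. Let $\lambda$ be the largest power of $1/2$ with $\lambda\le\eta/W$, and set $T=\kappa/\lambda$. The numbers $q,W,1/\lambda,T$ are all polynomial in $n$.

**The MDP.** The initial state is $\mathsf{live}$ with probability $\gamma$ and $\mathsf{out}$ otherwise. The states $\mathsf{out}$ and $\mathsf{dead}$ are absorbing.

The episode consists of $T$ blocks of equal length. At the start of each block, an agent at $\mathsf{live}$ is audited with probability $\lambda$. Otherwise it stays at $\mathsf{live}$ throughout the block. An audit proceeds as follows.

1. The environment draws a uniform $y\in\mathbb K^n$.
2. The agent writes $v\in\mathbb K$, one bit per action.
3. The protocol of Section B.2 is run on $\psi_{y,v}$. In each round, the agent writes $g$ using $4\log_2q$ actions, followed by one step for the verifier.
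4. The state becomes $\mathsf{live}$ if the agent passes, and $\mathsf{dead}$ otherwise.

During an audit the state is $(y,r;v,c,g)$, with unwritten bits set to zero. The layer index determines the position within the protocol. Actions have no effect at steps where nothing is written.

Each transition requires only the reduction to $\psi_{y,v}$, field arithmetic, and uniform random bits. Its probability can be evaluated directly from the rules. Thus $M_n$ is explicit, polynomial-time constructible, and has $H\le\kappa\cdot\mathrm{poly}(n)$.

**Part 1.** Conditional on being in an audit at layer $h$, the law $\sigma_h$ of $(y,r)$ does not depend on the policy. Indeed, $y$ and the coordinates of $r$ challenged so far are independent and uniform, and the other coordinates are zero. Hence every policy satisfies
$$
d_h^\pi(y,r;v,c,g)\le\gamma\lambda\,\sigma_h(y,r).\tag{3}
$$
Also $d_h^\pi(\mathsf{out})=1-\gamma$, and each of $\mathsf{live}$ and $\mathsf{dead}$ has probability at most $\gamma$.

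There are at most $W$ values of $(v,c,g)$. These upper bounds therefore sum to at most
$$1-\gamma+2\gamma+\gamma\lambda W\le1+\gamma+\eta.$$
Normalizing them gives the covering distribution.

**Part 2.** The policy that writes $v=F(y)$ and then always writes $g^\star$ is Markov. It passes every audit by Lemma B.2, so it wins with probability $\gamma$. No policy does better, since $\mathsf{out}$ is absorbing.

Any agent wins if it starts at $\mathsf{live}$ and is never audited. Since $\lambda\le\eta\le1/2$, this has probability
$$\gamma(1-\lambda)^T\ge\gamma e^{-(\lambda+\lambda^2)T}\ge\gamma e^{-(1+\eta)\kappa}.$$

**Parts 3 and 4: extracting a prover.** Fix an agent $p$. Let $b_t$ be its probability of passing in block $t$, conditional on starting that block at $\mathsf{live}$ and being audited. With $\bar b=T^{-1}\sum_tb_t$,
$$
\mathrm{win}(p)=\gamma\prod_{t=1}^T\big(1-\lambda(1-b_t)\big)\le\gamma e^{-\kappa(1-\bar b)}.
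$$
The hypothesis therefore gives $\bar b\ge\eta$.

Define a randomized procedure $\mathsf{Test}(y)$.

1. Draw $t$ uniformly from $[T]$.
2. Draw the agent's memory at the start of block $t$, conditional on the state being $\mathsf{live}$.
3. Simulate that block, forcing an audit at the point $y$.
4. Return the announced $v$ if the agent passes, and $\bot$ otherwise.

In the MDP, the audit coin and audit point are independent of the agent's earlier memory. Together with Lemma B.2, this gives
$$
\Pr_{y\sim\mathrm{Unif}}[\mathsf{Test}(y)\ne\bot]\ge\eta,
\qquad
\Pr[\mathsf{Test}(y)\notin\{F(y),\bot\}]\le\frac{3m}{q}\le\frac1{10R}\quad\text{for every }y.\tag{4}
$$

**Parts 3 and 4: deciding $\mathcal L$.** Given $w\in\{0,1\}^n$, draw independent uniform $u,u'\in\mathbb K^n$. For every nonzero $\tau\in\mathbb K$, run an independent copy of $\mathsf{Test}$ at
$$
y_\tau=w+\tau u+\tau^2u'.
$$
For distinct nonzero $\tau,\tau'$, the determinant $\tau\tau'(\tau'-\tau)$ is nonzero. The points $y_\tau$ are therefore uniform and pairwise independent, so the events that the tests return an answer are also pairwise independent.

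By (4) and Chebyshev's inequality, at least $\eta R/2\ge2n+1$ tests return an answer, except with probability $4/(\eta R)\le1/10$. By a union bound, all returned answers are correct, except with probability $1/10$.

The polynomial $\tau\mapsto F(y_\tau)$ has degree at most $2n$. Interpolating it and evaluating at zero gives $F(w)$. This decides whether $w\in\mathcal L$ with probability at least $4/5$.

For part 3, averaging supplies a fixed block and memory for which the first inequality in (4) holds. The second holds for every block and memory. Hard-wire these choices. This gives polynomial-size randomized circuits for $\mathcal L$, however small $\mathrm{win}(p)$ is. Reducing their error below $2^{-n}$ and fixing their random bits gives $\mathcal L\in\mathsf{P/poly}$.

For part 4, implement the conditioning by rejection sampling. Each attempt succeeds with probability at least $\mathrm{win}(p)\ge n^{-O(1)}$. A polynomial cap on the number of attempts adds at most $1/10$ to the total error. Thus $\mathcal L\in\mathsf{BPP}$.

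Both reductions only run the agent, so they also apply when it has an oracle. ∎

### C.3 Proofs of the Corollaries

**Proof of Corollary 3.1.** We have $C_\infty\le2(1+\gamma+\eta)\le5$. For large $n$, write $H\le\kappa n^{c_0}$. Choose a polynomial $\kappa$ with $\kappa^\beta\ge2n^{c_0}$, so that
$$(1-\eta)\kappa\ge\kappa/2\ge H^{1-\beta}.$$
Part 3 of Theorem 3.1 gives the bound on $\mathrm{win}(p_n)$.

An optimal policy that takes action $0$ at the last layer has $d_H^\pi(\mathsf{live},0)=\gamma$. Keeping only this term in the definition of coverage gives
$$
\Psi_{H,\varepsilon}(p)\ge\frac{\gamma^2}{\mathrm{win}(p)+\varepsilon\gamma},\tag{5}
$$
which proves the second bound. ∎

**Proof of Corollary 3.2.** The two rewards each have optimal value $\gamma$, and any policy's two values sum to at most $\gamma$. No policy has suboptimality below $\gamma/2$ for both.

Couple the two learning problems using the same $S$ trajectories and the same learner randomness. Their outputs agree unless some trajectory wins. Hence their success probabilities sum to at most $1+S\,\mathrm{win}(p_n)$. This sum must be at least $4/3$, so Corollary 3.1 gives the result. ∎

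**Proof of Corollary 3.3.** The hardness follows from $e^{-3/4}<1/2$. For the coverage bound, write $d^{\rm u}$ for the occupancy of $\pi_{\rm unif}$. With two actions,
$$
\Psi_{h,0}(\pi_{\rm unif})\le2\sup_\pi\sum_x\frac{d_h^\pi(x)^2}{d_h^{\rm u}(x)}.
$$
We bound three contributions to the sum.

- *The state $\mathsf{live}$.* Its probability under $\pi_{\rm unif}$ is at least $(1-\lambda)^{1/\lambda}\ge1/4$. It contributes at most $4$.
- *The state $\mathsf{dead}$.* After $t$ completed blocks, any policy is there with probability at most $1-(1-\lambda)^t$. The uniform policy fails its first audit with probability at least $1/2$, so it attains at least half this bound. The contribution is at most $2$.
- *Audit states.* Condition on an audit and on $(y,r)$. By part 3 of Lemma B.2, the uniform policy produces any reachable $(v,c,g)$ with probability at least $|\mathbb K|^{-1}(2q)^{-1}q^{-4}=1/(2W)$. Thus $d_h^{\rm u}\ge\lambda\sigma_h(y,r)/(8W)$. By (3), the density ratio is at most $8W$. Audit states have total probability at most $\lambda$, so they contribute at most $8W\lambda\le2$.

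The total is at most $2(4+2+2)=16$. ∎

**Proof of Corollary 3.4.** For necessity, take $\gamma=1$, $\eta=1/2$, and $\kappa=n$. Choose an inverse-polynomial $\varepsilon$ so that the relaxed coverage bound is at most $1/(2\varepsilon)$. By (5), the cover wins with probability at least $\varepsilon$, which exceeds $e^{-n/2}$ for large $n$. Part 3 of Theorem 3.1 now applies.

If an algorithm finds such a cover with probability at least $2/3$, running the algorithm and then its output is a polynomial-time agent. It wins with probability at least $2\varepsilon/3$, so part 4 applies.

For sufficiency, we implement part 1 of Lemma B.1 in polynomial space. Depth-first dynamic programming computes $\max_\pi d_h^\pi(z)$. Summing over $z$ and normalizing gives a distribution $\mu$ with $C\le C_\infty$.

Given procedures for the earlier policies, summation over trajectories computes $D_t$. Round the resulting reward to accuracy $\varepsilon/8$ and compute an optimal action by dynamic programming, breaking ties in a fixed order. This defines $\pi^t$ within the required tolerance. The recursion over $t$ has depth $1/\varepsilon$, so every action of every $\pi^t$ is computable in space $\mathrm{poly}(|M|,1/\varepsilon)$.

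If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, these policies have polynomial-size circuits. If $\mathsf{PSPACE}=\mathsf{BPP}$, amplify the corresponding algorithm and fix a random choice of its coins. With high probability, the resulting circuits are correct at every state. ∎

## D Proofs from Section 4

### D.1 Proof of Theorem 4.1

**Number of anchors.** Let $\mu$ witness $\overline C_{\rm push}\le B$ at layer $h$. For any $j$ anchors, Cauchy–Schwarz gives
$$
\sum_xm_h(x)\le\sum_x\Big(\sum_{z\in Z_h}P_h(x\mid z)^2\Big)^{1/2}
\le\Big(\sum_{z\in Z_h}\sum_x\frac{P_h(x\mid z)^2}{\mu(x)}\Big)^{1/2}\le\sqrt{jB}.
$$
When the estimates are accurate, a new anchor has $u_h(z)\ge\zeta$. On its exceptional transitions, $P_h(x\mid z)-m_h(x)\ge P_h(x\mid z)/2$. Adding it therefore increases $\sum_xm_h(x)$ by at least $\zeta/2$. Hence $j\zeta/2\le\sqrt{jB}$, so $j\le k$.

There are at most $H(k+1)$ passes. By Hoeffding's inequality, polynomially many samples make all estimates accurate, except with probability $\delta/4$.

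If $\omega_h\{u_h>3\zeta\}>\zeta/(|\mathcal A|L)$ in some pass, that pass misses this set with probability at most $\delta/(4H(k+1))$. Thus, with probability at least $1-\delta/2$, the algorithm does not abort and its final anchors satisfy
$$
\omega_h\{z:u_h(z)>3\zeta\}\le\frac{\zeta}{|\mathcal A|L}\quad\text{for all }h.\tag{6}
$$
Condition on this event.

**Truncation.** Stop each trajectory at its first exceptional transition, discarding the reward on that transition. Let $\bar d_h^\pi$ and $\bar J(\pi)$ be the resulting occupancy and value.

Since $\overline P_h(x\mid z)\le2m_h(x)\le L\nu_{h+1}(x)$, every policy satisfies
$$
\bar d_h^\pi(z)\le|\mathcal A|L\,\omega_h(z).\tag{7}
$$
By (6) and (7), the probability of stopping at any given layer is at most $4\zeta$. Therefore
$$
\bar J(\pi)\le J(\pi)\le\bar J(\pi)+4H^2\zeta=\bar J(\pi)+\varepsilon/2.\tag{8}
$$

**Mesh error.** Define
$$
e_h(z)=\widehat Q_h(z)-\sum_x\overline P_h(x\mid z)\big(r_h(z,x)+\widehat V_{h+1}(x)\big).
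$$
The function $\widehat V_{h+1}$ is independent of the samples used at step $h$. Conditional on it, the average defining $\widehat Q_h(z)$ is unbiased and has terms in $[0,LH]$. Its mean lies in $[0,H-h]$, so clipping cannot increase the error. Thus $\mathbb E|e_h(z)|\le LH/\sqrt N$. This bound leaves room to round each $\widehat Q_h$ down to a dyadic precision of at most $1/(2\sqrt N)$.

By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_h\mathbb E_{\omega_h}|e_h|\le\frac{2LH^2}{\delta\sqrt N}.\tag{9}
$$
For every policy, telescoping gives
$$
\bar J(\pi)=\mathbb E_{P_0}\widehat V_1-\sum_{h<H}\sum_{x,a}\bar d_h^\pi(x,a)\Big(\widehat V_h(x)-\widehat Q_h(x,a)+e_h(x,a)\Big).
$$
The term $\widehat V_h-\widehat Q_h$ is nonnegative and vanishes under $\widehat\pi$. By (7) and (9),
$$
\bar J(\pi)-\bar J(\widehat\pi)\le\frac{4|\mathcal A|L^2H^2}{\delta\sqrt N}\le\varepsilon/2.
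$$
Combining this with (8) proves $\varepsilon$-optimality.

Computing the stored values takes $O(H|\mathcal A|N^2k)$ circuit evaluations. Evaluating the policy at a new state takes $O(|\mathcal A|Nk)$. ∎

### D.2 Proof of Theorem 4.2

For $h=1$, the uniform policy suffices. For $h\ge2$, we implement part 2 of Lemma B.1.

To estimate an occupancy, simulate $S$ independent pairs $z^j\sim d_{h-1}^\pi$ and set
$$\widehat d(x)=\frac1S\sum_{j=1}^SP_{h-1}(x\mid z^j).$$
This function can be evaluated at any state. Jensen's inequality and Cauchy–Schwarz give
$$
\mathbb E\|\widehat d-d_h^\pi\|_1
\le\sum_x\sqrt{\frac{\mathbb E_zP_{h-1}(x\mid z)^2}{S}}
\le\sqrt{B/S}.
$$
Taking $S=\mathrm{poly}(B,1/\varepsilon,1/\delta)$ and summing these estimates gives nonnegative functions $\widehat D_t$. With probability at least $1-\delta/2$, they satisfy $\|\widehat D_t-D_t\|_1\le\varepsilon/8$ in every round.

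Fix $z$ and abbreviate $P=P_{h-1}(\cdot\mid z)$. Then
$$
\sum_xP\left|\frac{P}{\widehat D_t+P}-\frac{P}{D_t+P}\right|
=\sum_x\frac{P^2\,|\widehat D_t-D_t|}{(\widehat D_t+P)(D_t+P)}
\le\varepsilon/8.
$$
Replacing $D_t$ by $\widehat D_t$ therefore changes every policy's objective by at most $\varepsilon/8$.

Apply Theorem 4.1 to this estimated reward, with accuracy $\varepsilon/4$ and failure probability $\varepsilon\delta/2$. The returned policy is $\varepsilon/2$-optimal for the exact objective. A union bound over the $1/\varepsilon$ rounds and Lemma B.1 complete the proof. ∎
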